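# Identifiability Limits of Multimodal Sparse Bayesian Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many atoms can be identified in the signal model behind multimodal sparse Bayesian dictionary learning (MSBDL). In that model, each modality has its own dictionary and coefficients. The only link between modalities is a vector of coefficient variances, which changes with every data point. We leave the law of this vector unknown and assume neither sparsity nor independence. For $J\ge3$ modalities of dimension $N\ge6$, we prove that $M$ atoms are generically identifiable if and only if $M\le JN(N-1)/2$. Two modalities fall short of this formula: their limit is $N^2-(2+o(1))N^{3/2}$. The positive results use cross moments of order at most six and allow unknown non-Gaussian noise. The negative results hold for the entire distribution of noiseless data.

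## I. Introduction

When one source is recorded by several sensors, the recordings may agree on which features are strong while disagreeing on their values. The MSBDL model of Fedorov and Rao [1] expresses this directly. Let $[J]=\{1,\dots,J\}$. For $j\in[J]$, let $D_j\in\mathbb R^{N_j\times M}$ be a dictionary with nonzero columns $d_j^m$, where $N_j\ge2$. Bold symbols collect a variable over all modalities. A data point $\boldsymbol y$ is generated by

$$y_j=D_jx_j+v_j,\qquad x_j\mid\gamma\sim\mathsf N(0,\operatorname{diag}\gamma),\tag{1}$$

where the $x_j$ are independent given $\gamma\in\mathbb R_+^M$. Each data point has its own $\gamma$.

We ask how large $M$ can be before the distribution of $\boldsymbol y$ ceases to determine $\boldsymbol D$. Existing uniqueness guarantees avoid this question through at least one of the following assumptions:

- **A1** The number of active atoms is smaller than the dimension of a modality.
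- **A2** The latent components are independent, or their higher-order moment tensors are diagonal.
- **A3** The dictionary has at most as many columns as rows.
- **A4** Many measurements share the same $\gamma$, so that the conditional covariance can be estimated.

The classical results for sparse coding rest on A1 [2], [3]. So does the multimodal result [1, Theorem 7]. For noiseless $s$-sparse data, it lowers the sufficient number of measurements from $J(s+1)\binom Ms$ to $(Js+1)\binom Ms$.

Overcomplete independent component analysis [4], [5] and the three-view method of Hu [6] rest on A2. Independent vector analysis [7] uses both A2 and A3. Arbitrarily dependent variances are allowed in [8]–[10], under A3. Covariance-domain dictionary learning [11] handles overcomplete dictionaries and dense, dependent variances, under A4.

Two other lines of work impose structure that (1) lacks. Overcomplete topic models with correlated topics are identifiable when the dictionary itself is suitably sparse [12]. Factor analysis [13] and its multi-channel version [14] recover a latent subspace from a covariance matrix whose residual part is diagonal, or diagonal plus low rank.

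### A. Contributions

None of A1–A4 is assumed below.

1. We show that no more than $\sum_j\binom{N_j}2$ atoms are generically identifiable.
2. We show that three or more modalities of a common dimension $N\ge6$ attain this bound exactly. We also treat unequal dimensions and the atom-to-subspace prior of [1].
3. We find the limit for two modalities, including the constant in its second-order term.
4. We prove a uniqueness theorem for three-view factor models with dependent factors. It allows the number of factors to approach the combined dimension of the views.

### B. On the Motivation of this Work

The premise of [1] is that joint learning gives each modality a better model than separate learning does. The results here measure this gain in dictionary size. A modality of dimension 20 supports at most 190 atoms on its own. With two more modalities of the same dimension, each of the three dictionaries can have exactly 570 atoms.

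## II. Proposed Approach

### A. Identifiability

A *model* consists of $\boldsymbol D$, a law for $\gamma$, and a law for each $v_j$. The $v_j$ have finite variance and are independent of each other and of $(\gamma,\boldsymbol x)$. This includes the white Gaussian noise of [1].

We call $\boldsymbol D'$ *equivalent* to $\boldsymbol D$ if, after one permutation of the columns common to all modalities, each $d_j'^m$ is a multiple of $d_j^m$. A statement holds *generically* if it holds outside the zero set of a nonzero polynomial.

**Definition 1.** The size $M$ is *identifiable* if the following holds for some order $\ell$, generically in $\boldsymbol D$ and the moments of $\gamma$ up to order $\ell$. Every model with $M$ atoms that yields the same law of $\boldsymbol y$ has equivalent dictionaries.

No genericity is required of the competing model.

### B. Lifting to the Covariance Domain

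Let $Z$ be the space of tuples of symmetric matrices of sizes $N_1,\dots,N_J$, and put

$$n=\sum_jN_j,\qquad Q=\dim Z=\sum_j\binom{N_j+1}2,\qquad M^\star=Q-n=\sum_j\binom{N_j}2.$$

As in [11], we lift atoms to rank-one matrices. Let $a(\boldsymbol d)=(d_jd_j^T)_{j\in[J]}$ and $a^m=a(\boldsymbol d^m)$. Let $K=[a^1\cdots a^M]$, and let $W$ be its column span. The conditional covariances of the noiseless signals are then listed in $K\gamma\in W$.

Split the modalities into two or three groups, called *views*. This gives $Z=\bigoplus_iZ_i$, with $e_i=\dim Z_i$, and divides $K$ into row blocks $K_i$. Let $\tilde z_i$ list the centered matrices $y_jy_j^T$ of view $i$. Let $C$ and $S$ be the second and third central moments of $\gamma$. Conditional independence gives

$$\mathbb E[\tilde z_i\tilde z_{i'}^T]=K_iCK_{i'}^T\quad(i\ne i'),\qquad \mathbb E[\tilde z_1\otimes\tilde z_2\otimes\tilde z_3]=(K_1\otimes K_2\otimes K_3)S.\tag{2}$$

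The noise does not appear in (2). With two views, only the first identity is available.

The quantity $\mathbb E[\|y_j\|^2\mid\gamma]$ is at least a positive multiple of $\|\gamma\|_1$. Hence, if the true model has the moments needed in (2), so does any model with the same law of $\boldsymbol y$.

We first recover $W$ from (2) and then recover the atoms from $W$. The second step uses the trisecant lemma, as [5] and [15] do for a single modality. The difficulty lies in the first step.

### C. How can cross moments reveal $W$?

Once $M$ exceeds every $e_i$, the matrices in (2) have full rank, and their ranges carry no information. The remaining information comes from the symmetry of $C$ and $S$.

Write $W=\ker[B_1\ B_2\ B_3]$, where the $B_i$ have $c=Q-M$ rows. For $z\in W$, the vectors $u_i=B_iz_i$ sum to zero. Therefore

$$u_1\wedge u_2=u_2\wedge u_3=u_3\wedge u_1,\qquad u_1\wedge u_2\wedge u_3=0.$$

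No term uses a view twice, so these identities pass to the observable moments (2). They resemble the Koszul equations used in tensor decomposition [16]. Their number is

$$f(c)=2\binom c2+\binom c3=\frac{c(c-1)(c+4)}6,$$

while a subspace of dimension $M$ and codimension $c$ has $Mc$ parameters. With two views, only the $\binom c2$ equations $u_1\wedge u_2=0$ remain.

## III. Analysis

We give the upper bound first, then the results for three views, and finally those for two modalities. All proofs are in the Appendix.

**Theorem 1.** *Let $J\ge2$, or let $J=1$ and $N_1\ge4$. Then no $M>M^\star$ is identifiable, even if the noise is known or absent.*

The obstruction is an additional lifted atom in $W$. For $J=1$, it is the obstruction studied in [5].

The next result concerns arbitrary matrices $K$ with three row blocks. Call $K$ *uniform* if all its $M\times M$ minors are nonzero.

**Theorem 2.** *Let $e_1,e_2,e_3\ge21$ and $M<Q=e_1+e_2+e_3$. Suppose that*

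$$6M<(c_0-1)(c_0+4),\qquad c_0=\min\{Q-M,e_1,e_2,e_3\}.\tag{3}$$

*Let $K$ be uniform and let the symmetric tensors $(C,S)$ be generic. If $(K',C',S')$ gives the same moments (2) and $K'$ is uniform, then $K'$ and $K$ have the same column span.*

For views of comparable size, Theorem 2 allows $M$ up to about $Q-\sqrt{6Q}$. When $c_0=c$, condition (3) is exactly $Mc<f(c)$, so a single surplus equation gives global uniqueness. Third moments are essential in this regime. Here $M\ge2c$, and the cross-covariances supply only $c(c-1)<Mc$ equations.

**Theorem 3.** *Let $M\le M^\star$, and suppose that the modalities can be split into three views that satisfy the conditions of Theorem 2. Then $M$ is identifiable, and the moments (2) suffice.*

**Corollary 1.** *Let $J\ge3$ and $N_j=N\ge6$ for all $j$. Then $M$ is identifiable if and only if*

$$M\le J\binom N2.$$

Theorem 3 also applies to unbalanced data. For the dimensions $(20,40,60)$ used in [1], every $M\le2733$ is identifiable and no $M>2740$ is.

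The atom-to-subspace prior of [1] allows dictionaries of different sizes. Suppose that there are $M$ branches, each with $b_j\le N_j$ atoms in modality $j$, and that all atoms of a branch share one variance. As noted in [1], a branch enters the model only through the matrices $\sum dd^T$, with one sum per modality. These matrices can be recovered.

**Corollary 2.** *Let $J\ge3$, $N_j=N\ge6$, $1\le b_j\le N$, and $M\le\sum_j\binom{N-b_j+1}2$. Generically, the law of $\boldsymbol y$ determines the branch matrices up to scaling and a common permutation. In particular, it determines the branch subspaces.*

For two modalities, $M^\star=N^2-N$. The next result shows that this bound is not attained.

**Theorem 4.** *Let $J=2$, $N_1=N_2=N$, and $0<\epsilon<1$. The following hold for all sufficiently large $N$.*

*(a) Every $M$ with $\binom{N+1}2\le M\le N^2-(2+\epsilon)N^{3/2}$ is identifiable, and $\mathbb E[\tilde z_1\tilde z_2^T]$ suffices.*

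*(b) No $M\ge N^2-(2-\epsilon)N^{3/2}$ is identifiable, even if the noise is known or absent.*

Thus one cross-covariance matrix reaches the limit of the entire bimodal distribution, up to $o(N^{3/2})$ atoms.

## IV. Discussion

The positive results cover sparse data without using sparsity. No nonzero polynomial of degree at most three vanishes on all nonnegative 3-sparse vectors. For any $s\ge3$, the moments up to order three of $s$-sparse laws therefore form a convex set with nonempty interior. The theorems apply to almost every point of that set, even when $s>n$. The negative results use dense laws, so prior knowledge of sparsity or independence can permit larger dictionaries.

Several questions remain open. The results concern distributions and supply neither an efficient algorithm nor a sample bound. The exceptional sets are not explicit, and they may contain highly symmetric laws. Corollary 1 omits $N\le5$, and for unbalanced dimensions Theorems 1 and 3 can leave a gap.

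## V. Conclusion

Shared variances are enough to pool the identifying power of several modalities. With three or more modalities of dimension $N\ge6$, each one adds exactly $\binom N2$ atoms to the size of every identifiable dictionary. With two modalities, the total falls short by $(2+o(1))N^{3/2}$.

## Appendix

The uniqueness arguments are carried out over $\mathbb C$. They imply the real statements, because a nonzero complex polynomial does not vanish identically on the real points.

### A. Preliminaries

The set $X=\{a(\boldsymbol d)\}$ is an irreducible closed cone of dimension $n$ that spans $Z$. A generic point of $X$ avoids any given proper subspace. Hence generic lifted atoms are independent modulo any fixed subspace, as far as dimension permits. In particular, $K$ is uniform for generic $\boldsymbol D$ when $M\le Q$.

**Lemma 1** (Trisecant lemma [17, Proposition 2.6]). *Let $X\subset Z$ be an irreducible closed cone that spans $Z$, and let $M\le\dim Z-\dim X$. The span of $M$ generic points of $X$ meets $X$ only in the lines through those points.*

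The next lemma lets us disregard degenerate competitors.

**Lemma 2.** *Let $\Phi$ be a polynomial map on $\mathbb C^k$, and let $O\subset\mathbb C^k$ be nonempty and Zariski open. For generic $x$, the points of $O$ are dense in the fiber $\Phi^{-1}(\Phi(x))$.*

*Proof.* Let the image have dimension $k'$. Every component of a nonempty fiber has dimension at least $k-k'$. The complement of $O$ has dimension at most $k-1$, so it meets a generic fiber in dimension less than $k-k'$. It therefore contains no component of that fiber. ∎

We also use the following **counting principle**. Let $L_\sigma$ be an algebraic family of subspaces indexed by a constructible set $\Sigma$. If every $L\cap L_\sigma$ has codimension greater than $\dim\Sigma$ in $L$, then a generic point of $L$ lies in no $L_\sigma$. Indeed, the incidence set has dimension less than $\dim L$.

For a $t\times t$ matrix $A$, define

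$$\mathcal P(A)=\operatorname{span}\{Au\wedge u:u\in\mathbb C^t\},\qquad p(A)=\dim\mathcal P(A).$$

Let $\nu(A)$ be the number of distinct eigenvalues. Let $g_1\ge g_2\ge\cdots$ list the numbers $\dim\ker(A-\lambda I)^k-\dim\ker(A-\lambda I)^{k-1}$ over all eigenvalues $\lambda$ and all $k\ge1$. They sum to $t$, and $g_1$ is the largest dimension of an eigenspace. Part (a) below is a form of the Taussky–Zassenhaus theorem [18].

**Lemma 3.**

*(a) $p(A)=\binom t2-\sum_l\binom{g_l}2$. Consequently $\nu(A)\le1+2p(A)/t$, and $p(A)\ge t-1$ unless $A$ is scalar.*

*(b) The matrices with the Jordan structure of $A$ and variable eigenvalues form a set of dimension $2p(A)+\nu(A)$.*

*(c) $\dim(\mathcal P(A)\wedge\mathbb C^t)\ge(t-2)p(A)/3$.*

*Proof.* The centralizer of $A$ has dimension $\sum g_l^2$. Since $A^T$ is similar to $A$, the map $\Xi_A(\omega)=A^T\omega-\omega A$ has rank $t^2-\sum g_l^2$. It interchanges symmetric and skew matrices.

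Its kernel on skew matrices is $\mathcal P(A)^\perp$, so its rank there is $p(A)$. Its adjoint is $\Xi_{A^T}$, so its rank on symmetric matrices is $p(A^T)=p(A)$. Thus $2p(A)=t^2-\sum g_l^2$, which is also the dimension of the conjugacy class of $A$. This gives (b) and the formula in (a). The rest of (a) follows from

$$p(A)\ge t(t-g_1)/2,\qquad p(A)\ge g_1(t-g_1),\qquad \nu(A)-1\le t-g_1.$$

For (c), order monomials by generic weights on the basis vectors. The space $\mathcal P(A)$ has $p(A)$ leading monomials. Multiplying one of them by any of the $t-2$ remaining basis vectors gives a leading monomial of $\mathcal P(A)\wedge\mathbb C^t$. Each cubic monomial arises at most three times. ∎

### B. Proof of Theorem 1

Let $W_0\subset Z$ consist of the tuples whose $n$ diagonal entries are all equal. Its dimension is $M^\star+1$. It contains the $2^{n-J}$ distinct points $a(\boldsymbol d)$ with $\boldsymbol d\in\{\pm1\}^n$. These points span $W_0$, because the functions $1$ and $d_j[k]d_j[l]$, $k<l$, are distinct characters of $\{\pm1\}^n$.

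We have $2^{N-1}\ge1+\binom N2$, with strict inequality for $N\ge4$. Under the hypotheses, it follows that $2^{n-J}>M^\star+1$. Choose sign vectors $\boldsymbol d^1,\dots,\boldsymbol d^{M^\star+1}$ whose lifts form a basis of $W_0$, and a sign vector $\boldsymbol d^0$ with a different lift. Choose any remaining atoms generically.

The condition $a(\boldsymbol d)\in W_0$ says that all entries of $\boldsymbol d$ have the same square. With one entry fixed, these $n-1$ equations have a nonsingular Jacobian at $\boldsymbol d^0$. By the implicit function theorem, the solution persists when the basis atoms are perturbed. Thus, for every $\boldsymbol D$ in an open set, there is a real $\boldsymbol d^0$ with $a(\boldsymbol d^0)=K\xi$. Here $\xi$ varies continuously, and $\boldsymbol d^0$ is not a modality-wise multiple of any $\boldsymbol d^m$.

Taking traces shows that some entry of $\xi$ is positive, say $\xi[1]$. Replace $\boldsymbol d^1$ by $\boldsymbol d^0$ to obtain an inequivalent $\boldsymbol D'$. Then $K'=KP$, where $P$ is the identity with its first column replaced by $\xi$.

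For small $\eta>0$, the vector $P(\eta,1,\dots,1)^T$ is positive. After shrinking the open set of dictionaries, there is therefore an open ball $O$ such that $O$ and $P^{-1}O$ both lie in the positive orthant. For any law of $\gamma$ on $O$, put $\gamma'=P^{-1}\gamma$. Then $K'\gamma'=K\gamma$, so the two models give the same law of $\boldsymbol y$.

For every $\ell$, the moments up to order $\ell$ of laws on $O$ form a convex set contained in no hyperplane. This set has nonempty interior. Uniqueness thus fails on an open set of dictionaries and moments. ∎

### C. The Equations of a Subspace

Let there be two or three views. Write $W=\ker B$, where $B=[B_1\ B_2\ \cdots]$ maps $Z$ onto $\mathbb C^c$. Call $W$ *admissible* if every $B_i$ is onto. Equivalently, for every $i$, the projection of $W$ to $\bigoplus_{i'\ne i}Z_{i'}$ is onto.

Let $L_W$ be the linear space of all values of (2) as $C$ and $S$ range over symmetric tensors. It depends only on $W$.

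**Lemma 4.** *Let $W$ be admissible and put $u_i=B_iz_i$.*

*(a) With two views, $L_W^\perp$ consists of the forms $\omega(u_1,u_2)$ with $\omega$ alternating. Its dimension is $\binom c2$.*

*(b) With three views, $L_W^\perp$ consists of the forms*

$$\omega_{12}(u_1,u_2)+\omega_{23}(u_2,u_3)+\omega_{31}(u_3,u_1)+\omega(u_1,u_2,u_3),$$

*where all four forms are alternating and $\omega_{12}+\omega_{23}+\omega_{31}=0$. Its dimension is $f(c)$.*

*Proof.* Symmetric tensors are spanned by powers of vectors. So $L_W^\perp$ consists of those sums of multilinear forms in distinct views that vanish on $W$. The quadratic and cubic parts vanish separately.

Translate $z\in W$ by an element of $\ker B_i$ and take the difference. By admissibility, the other blocks of $z$ are arbitrary. Hence each multilinear form vanishes when an element of $\ker B_i$ is placed in slot $i$. Each form therefore depends only on the $u_i$, which are constrained only by $\sum u_i=0$.

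With two views, the condition is $\omega(u,u)=0$. With three views, the cubic condition is $\omega(u,v,u+v)=0$. Separating degrees gives $\omega(u,v,u)=\omega(u,v,v)=0$, so $\omega$ is alternating. In the quadratic part, setting one $u_i$ to zero shows that each bilinear form is alternating. Substituting $u_3=-u_1-u_2$ then gives $\omega_{12}+\omega_{23}+\omega_{31}=0$. The converses follow by the same substitutions. ∎

Let $W'=\ker B'$ be another admissible subspace of codimension $c$, and put $\mathcal N=L_W^\perp\cap L_{W'}^\perp$. The codimension of $L_W\cap L_{W'}$ in $L_W$ is

$$\rho=\dim L_{W'}^\perp-\dim\mathcal N.$$

**Lemma 5.** *There are $0\le t\le c$, surjections $\phi,\phi':\mathbb C^c\to\mathbb C^t$, and invertible $t\times t$ matrices $A_i$, with $A_i=I$ for the last view, such that*

$$\phi'B_i'=A_i\phi B_i\quad\text{for all }i.\tag{4}$$

*Moreover,*

$$\dim\mathcal N\le\begin{cases}\binom t2-p(A_1)&\text{with two views},\\[2pt] f(t)-\frac{t+4}6\big(p(A_1)+p(A_2)\big)&\text{with three views}.\end{cases}$$

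*Proof.* Represent the elements of $\mathcal N$ by Lemma 4 using $B$, and let $R$ be the common radical of all alternating forms that occur. Define $R'$ in the same way using $B'$.

Then $B_i^{-1}R$ is the set of vectors in $Z_i$ that annihilate every multilinear component of $\mathcal N$ involving view $i$. For the quadratic part with three views, this uses the fact that a vector in the radical of two of $\omega_{12},\omega_{23},\omega_{31}$ lies in the radical of the third. This description does not involve $B$, so $B_i^{-1}R=B_i'^{-1}R'$.

Let $\phi$ and $\phi'$ be quotient maps by $R$ and $R'$. The surjections $\phi B_i$ and $\phi'B_i'$ have the same kernel, which gives (4). A choice of basis makes the last $A_i$ the identity. All the forms now descend to $\mathbb C^t$.

With two views, $\omega(u,v)=\omega'(A_1u,v)$ is alternating. So $\omega'$ annihilates $\mathcal P(A_1)$, which gives the first bound.

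With three views, we have

$$\begin{aligned}\omega_{12}(u,v)&=\omega_{12}'(A_1u,A_2v),&\omega_{23}(u,v)&=\omega_{23}'(A_2u,v),\\ \omega_{31}(u,v)&=\omega_{31}'(u,A_1v),&\omega(u,v,w)&=\omega'(A_1u,A_2v,w).\end{aligned}\tag{5}$$

Hence $\omega_{31}'$ annihilates $\mathcal P(A_1)$ and $\omega_{23}'$ annihilates $\mathcal P(A_2)$. These are $p(A_1)+p(A_2)$ independent conditions. Setting $w=u$ and then $w=v$ shows that $\omega'$ annihilates $\mathcal P(A_i)\wedge\mathbb C^t$ for $i=1,2$. By Lemma 3(c), this adds at least $\frac{t-2}6(p(A_1)+p(A_2))$ conditions. ∎

### D. Proof of Theorem 2

*Step 1: the admissible case.* Let $W$ be admissible, with dimension $M$ and codimension $c\ge11$. Assume $6M<(c-1)(c+4)$. We show that a generic point of $L_W$ lies in no $L_{W'}$ with $W'\ne W$ admissible of the same dimension.

Sort the subspaces $W'$ into finitely many families according to $t$ and the Jordan structures of $A_1,A_2$ in Lemma 5. Put

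$$r=c-t,\qquad p=p(A_1)+p(A_2),\qquad \nu=\nu(A_1)+\nu(A_2),$$

with $p=\nu=0$ if $t=0$.

The kernel of $\phi$ has $rt$ parameters, and $(A_1,A_2)$ has $2p+\nu$. By (4), $W'$ lies in the kernel of $z\mapsto\sum_iA_i\phi B_iz_i$. That kernel has dimension $M+r$, which leaves $rM$ parameters for $W'$. The family therefore has dimension at most $r(M+t)+2p+\nu$. By Lemma 5, $\rho$ exceeds this number by at least

$$\Delta=f(c)-f(t)-r(M+t)+\frac{t-8}6\,p-\nu.$$

Suppose first that $r\ge1$. We have $6(f(c)-f(t))=r(c^2+ct+t^2+3c+3t-4)$. Using $6M<c^2+3c-4$ and $\nu\le2t$, we obtain

$$6\Delta>rt(c+t-3)+(t-8)p-12t.$$

For $t\ge8$, the right side is positive. For $t\le7$, the bound $p\le t(t-1)$ shows that it is at least $t(c^2-3c-6t-4)\ge0$. Thus $\Delta>0$.

Suppose next that $r=0$ and that some $A_i$ is not scalar. Lemma 3 gives $p\ge10$ and $\nu\le2+2p/11$. Hence $\Delta\ge7p/22-2>0$.

Finally, suppose that $r=0$ and $A_i=\lambda_iI$. This family has dimension at most two. By (5), the quadratic part of $\mathcal N$ satisfies

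$$\omega_{12}'+\omega_{23}'+\omega_{31}'=0,\qquad \lambda_1\lambda_2\omega_{12}'+\lambda_2\omega_{23}'+\lambda_1\omega_{31}'=0.$$

These relations are independent unless $\lambda_1=\lambda_2=1$, in which case $W'=W$. So $\rho\ge\binom c2>2$.

The counting principle applies to every family, which completes Step 1.

*Step 2: all $M\ge22$.* Let $c$ now be the least positive integer with $6M<(c-1)(c+4)$. Then $11\le c\le c_0$. We also have $2c\le M$. This is clear for $c=11$, and for $c\ge12$ minimality gives $6M\ge(c-2)(c+3)\ge12c$.

Since $3c\le M+c\le Q$, there are integers $\bar e_i$ with $c\le\bar e_i\le e_i$ and $\sum\bar e_i=M+c$. Keep any $\bar e_i$ rows of view $i$, for $i=1,2,3$. By uniformity, the resulting projections of $W$ and $W'$ are admissible of codimension $c$. Their moments are subarrays of (2). Step 1 shows that the two projections agree for generic $(C,S)$, for all of the finitely many choices of rows.

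Fix a set of $M$ rows with fewer than $\bar e_i$ rows from view $i$. This is possible because $c\ge3$. These rows give coordinates on both $W$ and $W'$. Any further row belongs, together with them, to one of the choices above. It is therefore the same linear function of these coordinates on $W$ as on $W'$. Hence $W=W'$.

*Step 3: $M\le21$.* Now all $K_i$ and $K_i'$ have full column rank, and a generic $C$ is invertible. Comparing ranges in (2) gives $K_i'=K_iP_i$ with $P_i$ invertible. Then $C=P_iC'P_{i'}^T$ for all $i\ne i'$. This forces $P_1=P_2=P_3$, so $W=W'$. ∎

### E. Proofs of Theorem 3 and the Corollaries

For generic $\boldsymbol D$, the matrix $K$ is uniform. Lemma 1 also applies, because $M\le M^\star=\dim Z-\dim X$.

Let $(C,S)$ be generic, and consider a competitor with the same moments (2) and uniform $K'$. Theorem 2 gives $W'=W$. The columns of $K'$ are $M$ independent points of $X\cap W$. By Lemma 1, they are multiples of the $a^m$ in some order, so $\boldsymbol D'$ is equivalent to $\boldsymbol D$.

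The exceptional set of triples $(\boldsymbol D,C,S)$ is constructible, and its fiber over a generic $\boldsymbol D$ is not dense. It therefore lies in a proper algebraic subset.

Equivalence to $\boldsymbol D$ is a closed condition on $\boldsymbol D'$. Lemma 2, applied to the moment map (2), extends the conclusion to competitors that are not uniform. This proves Theorem 3.

For Corollary 1, let $M\le M^\star$ and place at least $\lfloor J/3\rfloor$ modalities in each view. Then $e_i\ge e:=\lfloor J/3\rfloor\binom{N+1}2\ge21$, and $c_0\ge\min\{n,e\}$. Since $J\ge3$,

$$6M^\star=3JN(N-1)<n^2\le(n-1)(n+4).$$

Since $J\le5\lfloor J/3\rfloor$,

$$6M^\star\le30e\,\frac{N-1}{N+1}<e(e+2)\le(e-1)(e+4).$$

The strict inequality follows from $150/7<23$ when $N=6$, and from $e\ge28$ when $N\ge7$. So (3) holds, and Theorem 1 gives the converse.

For Corollary 2, replace $X$ by the cone of tuples whose $j$th matrix has rank at most $b_j$. This cone is irreducible, spans $Z$, and has codimension $\sum_j\binom{N-b_j+1}2\le M^\star$. The branch matrices parametrize it polynomially. The proof of Theorem 3 used no other property of $X$. ∎

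### F. Proof of Theorem 4(a)

Here $n=2N$ and $(2+\epsilon)N^{3/2}\le c\le\binom{N+1}2$. The span of a uniform $K$ is admissible. The $\binom c2$ equations are too few to exclude all competing subspaces, so we count only those spanned by lifted atoms.

*Step 1: a bound on tangent spaces.* Let $k=\lceil\sqrt N\rceil$, so that $k\le N$ and $kn\le c$ for large $N$. The tangent space of $X$ at $a^m$ is

$$T_m=\{(d_j^mh_j^T+h_jd_j^{mT})_{j=1,2}:h_j\in\mathbb C^N\}.$$

We claim that for generic $\boldsymbol D$, every subspace $V\supseteq W$ of dimension $M+s$ satisfies

$$\sum_m\big(\dim(V\cap T_m)-1\big)\le\lceil M/k\rceil\big(s+\min\{s,k^2\}\big).\tag{6}$$

Partition $[M]$ into $\lceil M/k\rceil$ sets $I$ of size at most $k$. The space $T_I=\sum_{m\in I}T_m$ has dimension at most $kn\le c$. The atoms outside $I$ are therefore generically independent modulo $T_I$. So $\dim(W\cap T_I)=|I|$ and $\dim(V\cap T_I)\le|I|+s$.

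In each modality, choose a basis that contains the $d_j^m$, $m\in I$. Then $T_m$ is the coordinate subspace given by row and column $m$ of the two matrices. Each coordinate belongs to at most two of these subspaces. At most $k^2$ coordinates belong to two, and all of those are off-diagonal.

Put a basis of $V\cap T_I$ in echelon form. The dimension of $V\cap T_m$ is at most the number of pivots among the coordinates of $T_m$. The atoms $a^m$, $m\in I$, account for $|I|$ diagonal pivots. Hence at most $\min\{s,k^2\}$ pivots are counted twice, and

$$\sum_{m\in I}\dim(V\cap T_m)\le|I|+s+\min\{s,k^2\}.$$

Summing over $I$ proves (6).

*Step 2: the number of competitors.* Fix a generic $\boldsymbol D$. As in Appendix E, Lemma 2 lets us assume that $K'$ is uniform and that $\boldsymbol D'$ satisfies (6). Put

$$W_\lambda=\ker[\lambda B_1\ B_2],\qquad s=\min_{\lambda\ne0}\dim(W_\lambda+W')-M.$$

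If $s=0$, then $W'$ is obtained from $W$ by rescaling one modality. This rescaling preserves $X$, so Lemma 1 gives equivalence.

For $s\ge1$, let $\Sigma_s$ be the set of tuples of lines $(\mathbb Ca'^m)_m$ with this value of $s$. For a minimizing $\lambda$, the space $V=W_\lambda+W'$ is determined by $\lambda$ and $s$ of these lines. They have at most $1+s(n-1)\le sn$ parameters. With $V$ fixed, every line lies in $X\cap V$. Bounding dimensions by tangent dimensions and applying (6) to $\boldsymbol D'$ gives

$$\dim\Sigma_s\le sn+\lceil M/k\rceil\big(s+\min\{s,k^2\}\big).\tag{7}$$

*Step 3: the number of conditions.* Apply Lemma 5, and let the $g_l$ be the numbers attached to $A_1$ in Lemma 3. If $\psi A_1=\lambda\psi$ for a row vector $\psi$, then (4) shows that $\psi\phi'B'$ vanishes on both $W'$ and $W_\lambda$. Hence $g_1\le c-s$.

Lemmas 3 and 5 give $\dim\mathcal N\le\sum\binom{g_l}2$, where $\sum g_l\le c$. This sum is at most $\frac c2\max\{c-s-1,0\}$. For $s\le c/2$, convexity also bounds it by $\binom{c-s}2+\binom s2$. Consequently,

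$$\rho\ge s(c-1)/2\ \ \text{for all }s,\qquad \rho\ge s(c-s)\ \ \text{for }s\le c/2.\tag{8}$$

*Step 4: comparison.* Fix $0<\delta<\frac12-\frac1{2+\epsilon}$. For large $N$, we have $\lceil M/k\rceil\le(\frac12-\delta)c$, while $n$ and $k^2$ are $o(c)$.

If $s\le\delta c$, then (7) gives

$$\dim\Sigma_s\le s\big(n+(1-2\delta)c\big)<s(c-s).$$

If $s>\delta c$, then (7) gives

$$\dim\Sigma_s\le s\Big(n+\big(\tfrac12-\delta\big)c+\frac{k^2}{2\delta}\Big)<\frac{s(c-1)}2.$$

By (8) and the counting principle, a generic $C$ excludes every $s\ge1$. ∎

### G. Proof of Theorem 4(b)

By Theorem 1, we may assume that $n\le c\le(2-\epsilon)N^{3/2}+N$. Put $e=\binom{N+1}2$. Identify $Z_j$ with the quadratic forms in $\theta_j\in\mathbb R^N$. Then $a^m$ becomes

$$q_m(\theta)=(\theta_1^Td_1^m)^2+(\theta_2^Td_2^m)^2.$$

Let $q$ be the vector of these forms. A product of spaces of polynomials means the span of the products of their elements.

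*Step 1: powers of $W$.* We claim that for generic $\boldsymbol D$,

$$\dim Z^2-\dim W^2=\binom c2,\qquad W^k=Z^k\quad(k\ge3).\tag{9}$$

Let $N'=\lceil N/2\rceil$, and take variables $\alpha_i,\beta_i$ for $i\in[N']$. Let $U$ be spanned by the forms $\alpha_i\alpha_k$, $\beta_i\beta_k$, and $\alpha_i\beta_k+\alpha_k\beta_i$. It has dimension $3\binom{N'+1}2$. It is also spanned by the squares of the linear forms $\sum_iw_i(\lambda\alpha_i+\lambda'\beta_i)$.

The space $U^2$ contains all quartics. This is clear for monomials of even degree in $\beta$. Modulo $U^2$, the monomial $\alpha_i\alpha_k\alpha_l\beta_m$ is symmetric in $(k,l)$ and antisymmetric in $(l,m)$. The product of these two transpositions has order three, so the monomial equals its own negative and is zero. Exchanging $\alpha$ and $\beta$ covers the remaining monomials. For odd $N$, set one variable to zero.

Now let $U_1=K_1(\ker K_2)=W\cap Z_1$. On the set where $K_2$ has rank $e$, the condition $U_1^2=Z_1^2$ is Zariski open. To see that it can hold, set $d_2^m=0$ for $m\le M-e$ and choose the other columns of $D_2$ generically. Then $U_1$ is the span of $M-e$ arbitrary squares. For large $N$, we have $M-e=e-c\ge3\binom{N'+1}2$, so $U_1$ can be made to contain $U$.

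Thus $U_1^2=Z_1^2$ generically, and the same holds for $U_2=W\cap Z_2$. Induction gives $U_j^k=Z_j^k$ for all $k\ge2$, because

$$Z_j^{k+1}=Z_jU_j^k\subseteq Z_j^kU_j=U_j^{k+1}.$$

In particular, $W^2$ contains $Z_1^2\oplus Z_2^2$. Modulo this subspace, $W^2$ is $L_W$, which has codimension $\binom c2$ by Lemma 4.

For $k\ge3$, the space $W^k$ contains $Z_1^lZ_2^{k-l}$ whenever neither exponent equals one. It also contains $Z_1^{k-1}W$ and $Z_1^k$. Since $W$ projects onto $Z_2$, it contains $Z_1^{k-1}Z_2$. By symmetry it contains $Z_1Z_2^{k-1}$. This proves (9).

*Step 2: a family of laws.* Fix $\ell\ge3$. Let $\varphi_0$ be a smooth, compactly supported radial density on $\mathbb R^M$ with identity covariance. Let $\varphi_1$ be a smooth radial density whose support lies in $\{\varphi_0>0\}$. Let $\varphi_i^{\mu,C}$ be their images under $\xi\mapsto\mu+C^{1/2}\xi$. For a polynomial $h$ with terms of degrees $3,\dots,\ell$, consider

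$$\varphi_0^{\mu,C}+h(\partial)\,\varphi_1^{\mu,C}.$$

This is a probability density on the positive orthant for all $(\mu,C,h)$ in some nonempty open set $\mathcal O$. To obtain $\mathcal O$, take $\mu$ positive, then $C\succ0$ small, and then $h$ small.

The density has mean $\mu$ and covariance $C$. For $3\le k\le\ell$, its moments of order $k$ are an invertible affine function of the degree-$k$ part of $h$, once the lower-order parameters are fixed. Hence open subsets of $\mathcal O$ give open sets of moments up to order $\ell$.

By radial symmetry, there are fixed functions $\psi_0,\psi_1$ such that

$$\mathbb E\exp(-u^T\gamma)=\exp(-\mu^Tu)\big[\psi_0(u^TCu)+h(u)\psi_1(u^TCu)\big].$$

The characteristic function of the noiseless data is this expression at $u=q(\theta)/2$. So the entire law of the data depends only on the three polynomials $\mu^Tq$, $q^TCq$, and $h(q)$.

*Step 3: moving the dictionary.* Consider the polynomial map

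$$\Phi(\boldsymbol D,\mu,C)=(\mu^Tq,\ q^TCq)\in Z\oplus Z^2.$$

Choose a generic real point $(\boldsymbol D,\mu,C)$ and any $h$ with $(\mu,C,h)\in\mathcal O$. The rank of $\Phi$ is constant nearby, so its level set is a manifold.

The differential in $(\mu,C)$ alone has image $W\oplus W^2$. By (9), this image has codimension $c+\binom c2=\binom{c+1}2$. The tangent space of the level set therefore projects onto a space of dictionary perturbations of dimension at least

$$2NM-\binom{c+1}2>2M.$$

The inequality holds for large $N$, because $M\sim N^2$ and $c\le(2-\epsilon)N^{3/2}+N$.

Column rescalings account for only $2M$ dimensions. So the level set contains points $(\boldsymbol D',\mu',C')$, arbitrarily close to the chosen point, at which some column has changed direction. The columns of a generic $D_j$ are pairwise nonparallel, so such a nearby $\boldsymbol D'$ is not equivalent to $\boldsymbol D$.

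By (9), the linear map $h\mapsto h(q)$ is onto $\bigoplus_{k=3}^\ell Z^k$. It depends continuously on $\boldsymbol D$. Hence there is $h'$ close to $h$ with $h'(q')=h(q)$. Then $(\mu',C',h')\in\mathcal O$, and Step 2 shows that the two models give the same law of the data. Adding the same noise to both preserves this equality.

For every $\ell$, uniqueness thus fails on an open set of dictionaries and moments. ∎
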